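# Graphon Particle Systems: The Factorial Speed Limit of Distributed Continuum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a graphon particle system can minimize the integral of smooth, strongly convex local costs in a fixed dimension. We consider all discrete-time systems in which a node's label enters its update only through its local cost and its mean field. States, interactions and local computation are otherwise unrestricted. Over graphons whose degree and algebraic connectivity are at least a fixed $\lambda\in(0,1)$, the best worst-case error after $T$ rounds lies between $(c/T)^T$ and $(C\log T/T)^T$ for large $T$. Hence accuracy $\varepsilon$ takes $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ rounds. The leading constant does not depend on the connectivity, the condition number or the dimension. The lower bound holds for noiseless quadratic costs on a known, nearly complete graphon. The upper bound uses measure-valued messages, but needs only unbiased gradient samples and no knowledge of the graphon beyond $\lambda$. For averaging with linear messages and an arbitrary local output, the optimal error is $T^{-T/2}e^{O(T)}$. Thus nonlinear interactions asymptotically halve the number of rounds. For costs with Lipschitz Hessians, messages of fixed length attain the optimal order of rounds.

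## I. Introduction

In distributed optimization over a graphon, the nodes are the points of $[0,1]$, and a symmetric measurable function $A:[0,1]^2\to[0,1]$ gives the strength of their links. Node $p$ has a private cost $V(p,\cdot)$, and every node must find the solution $x^*$ of
$$\min_{x\in\mathbb R^n}V(x),\qquad V(x)=\int_0^1V(p,x)\,dp.\tag{1}$$

Chen, Li and Zong [1] proposed a stochastic gradient descent (D-SGD) algorithm and a stochastic gradient tracking (D-SGT) algorithm for (1). For connected graphons and strongly convex costs, they proved that both converge in mean square, uniformly over the nodes. Among the topics they left open are explicit rates, nonlinear interactions and unknown graphons.

We ask how much faster any system of this kind can be. Continuous time can be rescaled through the gains, so we count exchanges of the mean field, called rounds. We study the general system
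$$z_p(t+1)=F_{t+1}\Big(V(p,\cdot),\ z_p(t),\ \int_0^1A(p,q)\,\mathcal L(z_q(t))\,dq,\ \omega_p(t+1)\Big),\tag{2}$$
where $\mathcal L(z_q(t))$ is the law of the state of node $q$ and $\omega_p(t)$ is private randomness. The maps $F_t$ are arbitrary but common to all nodes. The Euler discretizations of D-SGD and D-SGT have this form for all gains, provided that the initial states and noises do not depend on the labels except through the costs.

Earlier work does not settle this question. Graphon consensus dynamics and dissipative graphon diffusions are known to converge exponentially [2], [3]. On finite networks, the optimal first-order methods converge linearly [4], [5]. The corresponding lower bounds [4], [6], and recent ones such as [7], restrict the iterates to spans of oracle responses in a high-dimensional space. The averaging lower bound of [8] concerns memoryless updates on a line graph. Exact averaging is possible on $N$ nodes, by extrapolation [9] or by exchanging histories [10], but these guarantees need a number of rounds that grows with $N$.

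The closest rate comes from numerical analysis. For a Hilbert–Schmidt perturbation of the identity, polynomials of degree $T$ adapted to the spectrum achieve the error $(C/T)^{T/2}$ [11], [12]. Finding them requires the spectrum or global inner products, and the nodes have neither. We show that this rate can be reached without them. We also show that it is not the limit, and we find the limit.

Our contributions are the following.

- We construct a graphon with values in $[\lambda,1]$ on which every system (2) has error at least $(c/T)^T$ after $T$ rounds, for one of two quadratic problems.
- We give a system (2) with error at most $(C\log T/T)^T$ on every graphon whose degree and algebraic connectivity are at least $\lambda$. Its messages are measures, and its local computation is not bounded. The analysis uses the pointwise bound $A\le1$, which a Hilbert–Schmidt estimate does not fully exploit.
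- For averaging with linear messages, we prove that the optimal error is $T^{-T/2}e^{O(T)}$. It is attained with two real numbers per round and one local least-squares problem. This yields an order-optimal method for (1), with messages of fixed length, when the Hessians are Lipschitz.

Section II states the model. Section III presents the results, Section IV works out the smallest hard instance, and Section V concludes. The proofs are in the appendices.

**Notation.** We write $|S|$ for Lebesgue measure and $\int g$ for $\int_0^1g(p)\,dp$. The essential supremum of $g$ on $S$ minus its essential infimum is $\operatorname{osc}_Sg$, and we omit $S$ if $S=[0,1]$. The first coordinate vector of $\mathbb R^n$ is $e_1$. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the problem class. Arithmetic and communication are exact.

## II. Preliminaries

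We take graphons and data to be Borel. Define
$$(\mathbf Ag)(p)=\int_0^1A(p,q)g(q)\,dq,\qquad d=\mathbf A1,\qquad Pg=\frac{\mathbf Ag}{d},\qquad \mathbb L_Ag=dg-\mathbf Ag.$$
The algebraic connectivity $\lambda_2(\mathbb L_A)$ is the infimum of $\int g\,\mathbb L_Ag$ subject to $\int g=0$ and $\int g^2=1$. Fix $\lambda\in(0,1)$, $\kappa\ge1$ and $n\ge1$.

**Assumption 2.1.**

(i) $d(p)\ge\lambda$ for all $p$, and $\lambda_2(\mathbb L_A)\ge\lambda$.

(ii) Each $V(p,\cdot)$ is $1$-strongly convex, has a $\kappa$-Lipschitz gradient, and satisfies $\|\nabla_xV(p,0)\|\le1$.

This is a normalized, quantitative form of Assumption 2.1 of [1].

**Definition 2.1.** A *$T$-round algorithm* is a system (2) on standard Borel state spaces, started from $z_p(0)=F_0(V(p,\cdot),\omega_p(0))$. Its output $\hat x_p$ is a Borel function of $z_p(T)$. The seeds $\omega_p(t)$ are independent and uniform on $[0,1]$. Each $F_t$ is Borel for each fixed cost, and the laws in (2) must be measurable in $q$. The maps may depend on $T,\lambda,\kappa,n$. The minimax error is
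$$\mathcal E_T=\inf_{\text{algorithms}}\ \sup_{(A,V)}\ \sup_{p}\big(E\|\hat x_p-x^*\|^2\big)^{1/2},$$
where $(A,V)$ ranges over the instances satisfying Assumption 2.1.

In the *averaging problem*, node $p$ holds $f(p)\in[-1,1]$ and must estimate $\int f$. This is (1) with $V(p,x)=\frac12(x-f(p))^2$.

Put $t_0=2+\lceil(2/\lambda)\log(2/\lambda^2)\rceil$ and $R=P\big(\frac{I+P}{2}\big)^{t_0-2}P$. We need two elementary facts.

**Lemma 2.1.** Under Assumption 2.1 (i), for every $p$, the probability measure $S\mapsto(R1_S)(p)$ has a Lebesgue density with values in $[\lambda/2,\ 3/(2\lambda)]$.

**Lemma 2.2.** Suppose that Assumption 2.1 (i) holds and that node $p$ has an integrable random variable with mean $f(p)$. After two rounds it can hold a deterministic number $y(p)$ with $\int y=\int f$ and $\sup|y|\le\lambda^{-1}\sup|f|$.

## III. Main Results

### A. Lower Bound for All Algorithms

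**Theorem 3.1.** For every $T\ge1$, there exist a step graphon $A$, with constant degree and values in $[\lambda,1]$, and a function $f:[0,1]\to\{-1,1\}$ with the following property. Every $T$-round algorithm, even one designed for this $A$, satisfies
$$\Big(\int_0^1E\|\hat x_p-x^*\|^2dp\Big)^{1/2}\ge\frac12\Big(\frac{1-\lambda}{32T}\Big)^{T+1}$$
for one of the two cost profiles $V^\pm(p,x)=\frac12\|x\mp f(p)e_1\|^2$. Both instances satisfy Assumption 2.1.

**Remark 3.1.** A node of this graphon is a string of $T+1$ signs, and after $t$ rounds its state can depend only on the first $t+1$ of them. A bias of order $1/T$ in the last sign induces a bias of order $T^{-2}$ in the previous one, and so on down to the first sign, which determines the cost. The difficulty is to arrange this with a symmetric kernel and without changing what any node observes. ■

### B. An Algorithm Attaining the Limit

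We first treat averaging. The *view* of node $p$ is defined by
$$v_0(p)=f(p),\qquad v_{t+1}(p)=\Big(v_t(p),\ \int_0^1A(p,q)\,\delta_{v_t(q)}\,dq\Big).$$
This recursion has the form (2). The view $v_t$ lies in a compact metrizable space $\mathcal S_t$. Here $\mathcal S_0=[-1,1]$, and $\mathcal S_{t+1}$ is the product of $\mathcal S_t$ and the space of subprobability measures on $\mathcal S_t$ with the weak topology. We write $v=(v^-,N_v)$ for $v\in\mathcal S_{t+1}$.

Let $L=T-t_0$. Call a probability measure $\mu$ on $\mathcal S_L$ *balanced* if the measure $\int\delta_{v^-}\otimes N_v\,\mu(dv)$ on $\mathcal S_{L-1}^2$ is symmetric. The true distribution $\mu_L$ of $v_L$ is balanced because $A$ is symmetric.

For bounded Borel $g$, the function $P^j(g\circ v_L)$ is a Borel function of $v_{L+j}$ that does not depend on the instance. Hence, after $T$ rounds, node $p$ knows the measure $\nu_p(B)=R(1_B\circ v_L)(p)$ on $\mathcal S_L$. It outputs the value of the linear program
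$$\hat x_p=\max\Big\{\int v_0\,d\mu\ :\ \mu\text{ is balanced},\ \mu\le\frac2\lambda\nu_p\Big\},\tag{3}$$
where $v_0$ denotes the initial coordinate of a view.

**Lemma 3.1.** Suppose that Assumption 2.1 (i) holds, and let $k,J\ge1$ be integers with $T\ge t_0+(J+1)(k+t_0)$. Then (3) defines a $T$-round algorithm, and for every $p$,
$$\Big|\hat x_p-\int f\Big|\le\frac{3}{\lambda^2}\Big(\frac4{\lambda J}\Big)^{kJ}.$$

Averaging gradients in this way gives the main theorem.

**Theorem 3.2.** There exist $c,C>0$, depending only on $\lambda,\kappa,n$, such that for all sufficiently large $T$,
$$\Big(\frac cT\Big)^T\le\mathcal E_T\le\Big(\frac{C\log T}{T}\Big)^T.$$
The upper bound remains valid if each node can access its cost only through finitely many unbiased gradient samples, at points of its choice. Consequently,
$$\min\{T:\mathcal E_T\le\varepsilon\}=(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad\varepsilon\to0.$$

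**Remark 3.2.** Views come from the theory of anonymous networks [13]. Their graphon version is the iterated degree measure of [14]. Recovering the frequencies of views by counting links from both ends is the method of [10]. What is new in Lemma 3.1 is a bound on the uncertainty that remains when the classes of nodes with equal views never stop splitting. ■

**Remark 3.3.** The lower bound needs the absence of labels. If $p$ were included in $v_0(p)$, Lemma 2.1 would let each node recover $f$ almost everywhere in $t_0$ rounds. ■

### C. Algorithms with Linear Messages

An averaging algorithm has *linear messages* if it has the following form. In round $t$, node $p$ sends a vector $m_t(p)$ and receives $(\mathbf Am_t)(p)$. The vector $m_t(p)$ is an affine function of $f(p)$ and of the vectors received earlier. Its coefficients depend only on $t$ and, for $t\ge2$, on $d(p)$. The output is any function of $f(p)$, $d(p)$ and the received vectors.

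Let $\mathcal E_T^{\rm lin}$ be the minimax error of these algorithms under Assumption 2.1 (i), again uniformly over the nodes.

To construct the output, let $|g|\le1$ and consider the power series
$$G(\zeta)=(1-\zeta)\sum_{t\ge0}(P^{t+1}g)(p)\,\zeta^t.$$
After $m$ applications of $P$, node $p$ knows the truncation $[G]_m$ to degrees below $m$. For a power series $H=\sum_jH_j\zeta^j$, put
$$\|H\|_*^2=\sum_j|H_j|^2\,j!\,(\lambda/2)^j.$$
The node solves the least-squares problem
$$\hat D=\arg\min\big\{\|D\|_*^2+\|[DG]_m\|_*^2\ :\ D\in\mathbb R[\zeta],\ \deg D<m,\ D(1)=1\big\}.\tag{4}$$

**Lemma 3.2.** Under Assumption 2.1 (i), for all $m\ge m_0(\lambda)$ and all $p$,
$$\Big|[\hat DG]_m(1)-\frac{\int dg}{\int d}\Big|\le C\Big(\frac{4e}{\lambda m}\Big)^{m/2},$$
where $dg$ is the product of $d$ and $g$.

**Theorem 3.3.** There exist $c,C>0$, depending only on $\lambda$, such that for all sufficiently large $T$,
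$$(c/T)^{T/2}\le\mathcal E_T^{\rm lin}\le(C/T)^{T/2}.$$
The upper bound is attained with two real numbers per round.

Linear messages therefore need $(2+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ rounds, twice the number in Theorem 3.2.

**Remark 3.4.** Problem (4) is a regularized Padé extrapolation. Extrapolation was applied to consensus in [9], [15], and regularized extrapolation was studied in [16]. The factorial weights give a superlinear guarantee from the observations of a single node.

The output has to be nonlinear, by the classical Chebyshev argument. Put $\beta=(1-\lambda)/(1+\lambda)$. Consider the graphons $\frac{1+\lambda}2(1+\theta\chi(p)\chi(q))$ with $|\theta|\le\beta$, where $\chi=\pm1$ has mean zero. An affine output equals $Q(P)f$ plus a constant, where $\deg Q\le T$ and $Q$ does not depend on $\theta$. Error $\varepsilon$ forces $Q(1)\ge1-\varepsilon$ and $|Q|\le\varepsilon$ on $[-\beta,\beta]$, so $\varepsilon\ge\frac12(\beta/2)^T$. ■

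**Corollary 3.1.** Suppose that Assumption 2.1 holds, that the Hessians of the local costs are $\rho$-Lipschitz for a known $\rho$, and that unbiased samples of gradients and Hessians are available. Then all nodes can reach accuracy $\varepsilon$ in $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds. Each node sends at most $n^2+n+1$ real numbers per round and draws $O(\log\log(1/\varepsilon))$ samples in total. By Theorem 3.1, this order of rounds is optimal.

**Remark 3.5.** Consider an $N$-node network with weights in $[0,1]$ whose degrees and algebraic connectivity are at least $\lambda N$. Its step graphon satisfies Assumption 2.1 (i). With exact oracles, our upper bounds therefore hold on such networks uniformly in $N$. The removal of noise in Lemma 2.2 is specific to the continuum. ■

## IV. An Example

The case $T=1$ of Theorem 3.1 can be checked by hand. Take small $b>0$ and a normalizing constant $a$. There are four node types $r=(r_0,r_1)\in\{-1,1\}^2$, with data $r_0$. Consider two instances, with masses and weights
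$$w^\pm(r)=\tfrac14(1\pm b^2r_0)(1\pm br_1),\qquad A^\pm(r,r')=a\,\frac{(1+br_1r_0')(1+br_1'r_0)}{(1\pm b^2r_0)(1\pm b^2r_0')}.$$
Their averages are $b^2$ and $-b^2$. However,
$$\sum_{r_1'}A^\pm(r,r')\,w^\pm(r')=\frac a2(1+br_1r_0')$$
for both signs. Thus each node receives the same weighted distribution of data in both instances. Appendix B maintains this cancellation for $T$ rounds.

## V. Conclusions and Future Works

Under Assumption 2.1, the optimal error of the systems (2) after $T$ rounds is $T^{-(1+o(1))T}$. For averaging, linear messages give $T^{-(1/2+o(1))T}$, and fully linear algorithms cannot beat a geometric rate.

The bounds of Theorem 3.2 differ by a factor $(C\log T)^T$. This does not affect the leading term of the number of rounds, but we have not determined the second-order term. It is also open whether the leading constant $1$ can be attained with messages of fixed length, and how the limit changes for time-varying graphons.

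## Appendix A

Let $\bar d=\int d$, let $\pi$ be the probability measure with density $d/\bar d$, and put
$$\gamma_p(q)=\frac{\bar d\,A(p,q)}{d(p)d(q)}.$$
Then $(Pg)(p)=\langle\gamma_p,g\rangle_\pi$ for every $p$, and $P$ is a self-adjoint contraction on $L^2(\pi)$. Since $\gamma_p$ is a probability density bounded by $\lambda^{-2}$,
$$\|\gamma_p\|_\pi\le\frac1\lambda,\qquad \|P\|_{\rm HS}^2=\iint\frac{A(p,q)^2}{d(p)d(q)}\,dp\,dq\le\frac1\lambda.\tag{A.1}$$
Since $d\le1$, we also have
$$\langle g,(I-P)g\rangle_\pi=\frac1{\bar d}\int g\,\mathbb L_Ag\ge\frac\lambda{\bar d}\int\Big(g-\int g\Big)^2\ge\lambda\operatorname{Var}_\pi(g).\tag{A.2}$$

*Proof of Lemma 2.1:* The density of the measure with respect to $\pi$ is
$$q\mapsto\Big\langle\gamma_p,\Big(\frac{I+P}2\Big)^{t_0-2}\gamma_q\Big\rangle_\pi.$$
By (A.1) and (A.2), it differs from $1$ by at most $\lambda^{-2}(1-\lambda/2)^{t_0-2}\le1/2$. The claim follows from $\lambda\le d/\bar d\le1/\lambda$. ■

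*Proof of Lemma 2.2:* In the first round, node $p$ learns $d(p)$. In the second, it sends its random variable divided by $d(p)$. The first moment of the mean field it receives is $y(p)=\mathbf A(f/d)(p)$. This number is deterministic and obeys the stated bound. Symmetry of $A$ gives $\int y=\int f$. ■

## Appendix B

*Proof of Theorem 3.1:* Put $b=(1-\lambda)/(32T)$ and $\epsilon_t=b^{T+1-t}$ for $0\le t\le T$.

**Step 1: two identities.** For $r=(r_0,\dots,r_T)\in\{-1,1\}^{T+1}$, set $u_{-1}=0$ and $K_{-1}=Y^\pm_{-1}=1$, and define
$$u_t=b(r_t-u_{t-1}),\qquad K_t=\prod_{s=0}^t(1+u_{s-1}r_s),\qquad Y_t^\pm=1\pm\sum_{\substack{0\le s\le t\\ s\equiv t\ (\mathrm{mod}\ 2)}}\epsilon_sr_s.$$
We have $|u_t|\le2b$ and $|Y_t^\pm-1|\le2b$.

Let $\operatorname{av}_{r_t}$ denote the uniform average over $r_t$. Then
$$\operatorname{av}_{r_t}\big[(1+u_{t-1}r_t)(r_t-u_{t-1})\big]=0.\tag{B.1}$$
Since $K_{t+1}=K_{t-1}(1+u_{t-1}r_t)\big(1+b(r_t-u_{t-1})r_{t+1}\big)$, this gives
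$$\operatorname{av}_{r_t}K_{t+1}=K_{t-1},\qquad0\le t<T.\tag{B.2}$$

Next, $Y_t^\pm-Y_{t-1}^\pm=\pm\epsilon_t(r_t-u_{t-1})$. This is clear for $t=0$. It passes from $t$ to $t+1$ because $Y^\pm_{t+1}-Y^\pm_{t-1}=\pm\epsilon_{t+1}r_{t+1}$ and $\epsilon_t(r_t-u_{t-1})=\epsilon_{t+1}u_t$. Together with (B.1), it gives
$$\operatorname{av}_{r_T}\big[K_TY_T^\pm\big]=K_{T-1}Y_{T-1}^\pm.\tag{B.3}$$

**Step 2: the instances.** Let $K_t[r,r']$ be the value of $K_t$ on the string that takes the signs with index congruent to $t$ modulo $2$ from $r$, and the other signs from $r'$. With $a=e^{-(1-\lambda)/2}$, define
$$w^\pm(r)=2^{-T-1}Y_T^\pm(r)Y_{T-1}^\pm(r),\qquad A^\pm(r,r')=a\,\frac{K_T[r,r']\,K_T[r',r]}{Y_{T-1}^\pm(r)\,Y_{T-1}^\pm(r')}.$$
The functions $Y_T^\pm$ and $Y_{T-1}^\pm$ involve disjoint sets of signs. Hence
$$\sum_rw^\pm(r)=1,\qquad\sum_rw^\pm(r)\,r_0=\pm\epsilon_0.$$

Divide $[0,1]$ into intervals of lengths $w^\pm(r)$, and give type $r$ the cost $\frac12\|x-r_0e_1\|^2$. The minimizer is $\pm\epsilon_0e_1$.

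The kernel $A^\pm$ is symmetric. The ratio $A^\pm/a$ consists of $2T+2\le4T$ nontrivial factors, each with logarithm at most $4b$ in absolute value. Thus $|\log(A^\pm/a)|\le(1-\lambda)/2$, and $\lambda\le e^{\lambda-1}\le A^\pm\le1$. This implies Assumption 2.1 (i), since $\int g\,\mathbb L_Ag=\frac12\iint A(p,q)(g(p)-g(q))^2\,dp\,dq$.

**Step 3: what a node receives.** We claim that, for $0\le t\le T-1$,
$$\sum_{r'_{t+1},\dots,r'_T}A^\pm(r,r')\,w^\pm(r')=a\,2^{-t-1}K_{t+1}[r,r']\,K_t[r,r'].\tag{B.4}$$
Indeed,
$$A^\pm(r,r')\,w^\pm(r')=a\,2^{-T-1}K_T[r,r']\;\frac{K_T[r',r]\,Y_T^\pm(r')}{Y_{T-1}^\pm(r)}.$$
The factor $K_T[r,r']$ does not involve $r_T'$. On the string that defines $K_T[r',r]$, the functions $Y_T^\pm$ and $Y_{T-1}^\pm$ equal $Y_T^\pm(r')$ and $Y_{T-1}^\pm(r)$. So (B.3) proves (B.4) for $t=T-1$.

On the right of (B.4), the sign $r'_t$ occurs only in $K_{t+1}[r,r']$. Summing over it and using (B.2) gives (B.4) for $t-1$. A final summation over $r_0'$ shows that all degrees equal $a$.

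**Step 4: indistinguishability.** We show that, for $0\le t\le T$, the law of the state of a type-$r$ node at time $t$ depends only on $(r_0,\dots,r_t)$ and is the same in both instances.

For $t=0$, this holds because the cost depends only on $r_0$. Suppose it holds for some $t<T$. Then the mean field in (2) is a mixture of these laws with the weights (B.4). The weights depend on $r$ only through $(r_0,\dots,r_{t+1})$, and they do not depend on the instance. This proves the statement for $t+1$.

So the output $\hat x_r$ of type $r$ has the same law in both instances. Since $w^\pm(r)\ge2^{-T-1}/4$, the two integrated mean square errors have sum at least
$$\frac14\sum_r2^{-T-1}E\big[\|\hat x_r-\epsilon_0e_1\|^2+\|\hat x_r+\epsilon_0e_1\|^2\big]\ge\frac{\epsilon_0^2}2.$$
One of them is therefore at least $\epsilon_0^2/4$.

Finally, $w^-(r)=w^+(-r)$ and $A^-(r,r')=A^+(-r,-r')$. After the relabeling $r\mapsto-r$, the second instance is the graphon $A^+$ with data $-r_0$. The theorem follows with $A=A^+$ and $f=r_0$. ■

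## Appendix C

*Proof of Lemma 3.1:* By Lemma 2.1,
$$\frac\lambda2\mu_L\le\nu_p\le\frac3{2\lambda}\mu_L.$$
Hence $\mu_L$ is feasible in (3). The set of pairs $(\nu,\mu)$ of probability measures with $\mu$ balanced and $\mu\le2\nu/\lambda$ is compact. So the maximum is attained and is upper semicontinuous on the closed set of feasible $\nu$. Setting the output to zero elsewhere gives a Borel map.

Fix any feasible $\mu$. We bound $\int v_0\,d\mu-\int f$ by showing that $\mu$ and $\mu_L$ nearly agree on the initial coordinate.

**Step 1: a likelihood ratio.** Let $\mathcal F_t$ be the $\sigma$-algebra on $[0,1]$ generated by $v_t$. These $\sigma$-algebras increase, and $\mathbf A$ maps bounded $\mathcal F_t$-measurable functions to $\mathcal F_{t+1}$-measurable ones. With conditional expectations taken under Lebesgue measure, put
$$\varphi=\frac{d\mu}{d\mu_L}\circ v_L,\qquad\varphi_t=E[\varphi\mid\mathcal F_t],\qquad\Omega_t=\operatorname{osc}\varphi_t.$$
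Then $0\le\varphi\le3/\lambda^2$ and $\int\varphi=1$, and $\Omega_t$ is nondecreasing. Since $f$ is $\mathcal F_0$-measurable,
$$\Big|\int v_0\,d\mu-\int f\Big|=\Big|\int f(\varphi_0-1)\Big|\le\Omega_0.\tag{C.1}$$

Because $\mu$ is balanced, $\int_B\varphi\,\mathbf A1_S=\int_S\varphi\,\mathbf A1_B$ for $B,S\in\mathcal F_{L-1}$. Let $1\le t<L$, $S\in\mathcal F_{t-1}$ and $B\in\mathcal F_t$. Then $1_B\mathbf A1_S$ is $\mathcal F_t$-measurable and $1_S\mathbf A1_B$ is $\mathcal F_{t+1}$-measurable, so
$$\int_B\varphi_t\,\mathbf A1_S=\int_S\varphi_{t+1}\,\mathbf A1_B.\tag{C.2}$$
The weights on both sides have the same total, $e(B,S)=\iint_{B\times S}A$. When this total is positive, (C.2) equates a weighted average of $\varphi_t$ on $B$ with a weighted average of $\varphi_{t+1}$ on $S$.

**Step 2: two consequences.** Define
$$M_t=\sup\Big\{\frac{e(B,S)}{|B||S|}\ :\ B,S\in\mathcal F_t,\ |B||S|>0\Big\}.$$
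This sequence is nondecreasing and lies in $[\lambda,1]$. For $B\in\mathcal F_t$, we have $\mathbf A1_B\le M_{t+1}|B|$ a.e., because the set where this fails belongs to $\mathcal F_{t+1}$.

Let $1\le t<L$, and let $S\in\mathcal F_{t-1}$ have positive measure. We claim the following.

(a) If $\varphi_{t+1}$ lies a.e. on $S$ in a closed interval $I$, then $\varphi_t\in I$ a.e. on $\{\mathbf A1_S>0\}$.

(b) If $0<\alpha\le M_{t+1}$ and $S'=\{\mathbf A1_S\ge\alpha|S|\}$ has positive measure, then
$$\operatorname{osc}_{S'}\varphi_t\le\frac2\lambda(M_{t+1}-\alpha)\operatorname{osc}_S\varphi_{t+1}.$$

For (a), take $B$ to be the part of $\{\mathbf A1_S>0\}$ where $\varphi_t$ lies above $I$, or the part where it lies below $I$. By (C.2), both parts are null.

For (b), let $B\subset S'$ belong to $\mathcal F_t$ and have positive measure. Then $e(B,S)\ge\alpha|B||S|$. So the probability density $\mathbf A1_B/e(B,S)$ on $S$ is at most $M_{t+1}/(\alpha|S|)$. The uniform distribution on $S$ is therefore a mixture in which this density has weight $\alpha/M_{t+1}$.

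It follows that the weighted average in (C.2) differs from $|S|^{-1}\int_S\varphi_{t+1}$ by at most $(1-\alpha/M_{t+1})\operatorname{osc}_S\varphi_{t+1}$. Since $B$ is arbitrary, the same bound holds for $\varphi_t$ a.e. on $S'$. With $M_{t+1}\ge\lambda$, this proves (b).

**Step 3: any one set controls the whole network.** Let $S\in\mathcal F_s$ have positive measure, with $s+2t_0\le L$. We claim that
$$\Omega_{s+t_0}\le\operatorname{osc}_S\varphi_{s+2t_0}.\tag{C.3}$$

Put $U_j=\{P^j1_S>0\}$. Then $U_j\in\mathcal F_{s+j}$ and $U_{j+1}=\{\mathbf A1_{U_j}>0\}$. These sets have positive measure because $d\ge\lambda$. The operator $R$ is a polynomial in $P$ of degree $t_0$, and $R1_S>0$ everywhere by Lemma 2.1. Hence $U_0,\dots,U_{t_0}$ cover $[0,1]$.

Let $I$ be the smallest closed interval that contains $\varphi_{s+2t_0}$ a.e. on $S$. Repeated use of (a) gives $\varphi_{s+2t_0-j}\in I$ a.e. on $U_j$ for $j\le t_0$. The measurability condition in step $j$ is $s+j-1\le s+2t_0-j-1$, which holds. Since $U_j\in\mathcal F_{s+t_0}$, conditioning gives $\varphi_{s+t_0}\in I$ a.e. on each $U_j$. This proves (C.3).

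**Step 4: a chain of densely linked sets.** Let $\ell=k+t_0$, $s+2\ell\le L$ and $0<\alpha<M_s$. Choose $B,S_0\in\mathcal F_s$ with $e(B,S_0)>\alpha|B||S_0|$, and define
$$S_{j+1}=\{\mathbf A1_{S_j}\ge\alpha|S_j|\}\in\mathcal F_{s+j+1}.$$

All these sets have positive measure. For $S_0$ and $S_1$, this follows from the choice of $B$ and $S_0$. If $S_j$ and $S_{j+1}$ have positive measure, then $e(S_{j+1},S_j)\ge\alpha|S_{j+1}||S_j|$. By symmetry, $\mathbf A1_{S_{j+1}}$ has average at least $\alpha|S_{j+1}|$ on $S_j$, so $|S_{j+2}|>0$.

Apply (C.3) to $S_k$. Then apply (b) $k$ times, passing from $S_k$ down to $S_0$ while the index of $\varphi$ rises from $s+k+2t_0$ to $s+2\ell$. This gives
$$\Omega_{s+\ell}\le\operatorname{osc}_{S_k}\varphi_{s+k+2t_0}\le\Big(\frac2\lambda(M_{s+2\ell}-\alpha)\Big)^k\Omega_{s+2\ell}.$$

Let $\alpha\uparrow M_s$ and take $s=(i-1)\ell$. With $\Delta_i=M_{(i+1)\ell}-M_{(i-1)\ell}$, we obtain
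$$\Omega_{i\ell}\le(2\Delta_i/\lambda)^k\,\Omega_{(i+1)\ell},\qquad i=1,\dots,J.$$
Since $M_t$ is nondecreasing and at most $1$, we have $\sum_i\Delta_i\le2$. The arithmetic–geometric mean inequality now yields
$$\Omega_0\le\Omega_\ell\le\Big(\frac4{\lambda J}\Big)^{kJ}\frac3{\lambda^2}.$$
Together with (C.1), this proves the lemma. ■

*Proof of Theorem 3.2:* The lower bound follows from Theorem 3.1.

In Lemma 3.1, take $k=\lceil\log T\rceil$ and $J=\lfloor(T-t_0)/(k+t_0)\rfloor-1$. For large $T$,
$$kJ\ge T-\frac{CT}{\log T},\qquad\log\frac{\lambda J}4\ge\log T-\log\log T-C.$$
So the averaging error is at most $(C\log T/T)^T$.

Under Assumption 2.1 (ii), $x^*$ lies in the unit ball, and the local gradients have norm at most $\kappa+1$ there. Put $\delta=(C_1\log T/T)^T$ and fix a finite $\delta$-net of the ball. Each node samples its gradient at every net point. Apply Lemma 2.2, and then the averaging algorithm with $T-2$ rounds, to all coordinates in parallel after rescaling.

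If $C_1$ is large enough, each node obtains $\nabla V$ to within $\delta$ at every net point. It outputs a point at which the estimate has the smallest norm. Some net point has $\|\nabla V\|\le\kappa\delta$, so strong convexity gives
$$\|\hat x_p-x^*\|\le\|\nabla V(\hat x_p)\|\le(\kappa+2)\delta.$$
This proves the upper bound. Thus $\log(1/\mathcal E_T)=(1+o(1))T\log T$, and inversion gives the number of rounds. ■

## Appendix D

*Proof of Lemma 3.2:* Write $\bar g=\langle g,1\rangle_\pi$ for the quantity to be estimated. By (A.1) and (A.2), the orthogonal complement of the constants in $L^2(\pi)$ has an orthonormal basis of eigenfunctions $\psi_j$ of $P$. Their eigenvalues satisfy $\theta_j\in[-1,1-\lambda]$ and $\sum_j\theta_j^2\le1/\lambda$.

Put $c_j=\langle\gamma_p,\psi_j\rangle_\pi\langle\psi_j,g\rangle_\pi$, so that $\sum_j|c_j|\le1/\lambda$. Since $(P^{t+1}g)(p)=\langle\gamma_p,P^tg\rangle_\pi$,
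$$G(\zeta)=\bar g+(1-\zeta)\sum_j\frac{c_j}{1-\theta_j\zeta},\qquad|\zeta|<1.$$

Introduce the Carleman determinant
$$D_0(\zeta)=\prod_j(1-\theta_j\zeta)e^{\theta_j\zeta},\qquad H_0=D_0G.$$
For complex $w$, we have $|(1-w)e^w|\le e^{|w|^2/2}$ and $|e^w|\le e^{(1+|w|^2)/2}$. Hence $D_0$ and $H_0$ are entire, and
$$|D_0(\zeta)|+|H_0(\zeta)|\le C(1+|\zeta|)e^{|\zeta|^2/(2\lambda)},\qquad H_0(1)=\bar g\,D_0(1).\tag{D.1}$$
The inequality $\log(1-\theta)+\theta\ge-\theta^2/(2\lambda)$ on $[-1,1-\lambda]$ gives $D_0(1)\ge e^{-1/(2\lambda^2)}$.

Let $\sigma=2/\lambda$. Then $\|H\|_*^2$ is the mean of $|H|^2$ under the probability density on $\mathbb C$ proportional to $e^{-\sigma|\zeta|^2}$. So (D.1) gives $\|D_0\|_*,\|H_0\|_*\le C$. By the Cauchy–Schwarz inequality,
$$|H(\zeta)|\le\|H\|_*e^{\sigma|\zeta|^2/2},\qquad|H(1)-[H]_m(1)|\le\|H\|_*\Big(\sum_{j\ge m}\frac{\sigma^j}{j!}\Big)^{1/2}.\tag{D.2}$$

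For $m\ge m_0(\lambda)$, it follows that $[D_0]_m(1)\ge D_0(1)/2$. Thus $[D_0]_m/[D_0]_m(1)$ is feasible in (4). Its objective value is at most $C$, because $[[D_0]_mG]_m=[H_0]_m$. Hence $\hat D$ and $\hat H=[\hat DG]_m$ have norms at most $C$.

Consider the entire function $W=\hat HD_0-\hat DH_0$. Near the origin it equals $D_0(\hat H-\hat DG)$, so it vanishes there to order at least $m$. By (D.2), $|W(\zeta)|\le Ce^{\sigma|\zeta|^2}$. We may assume $m\ge2\sigma$. The maximum principle for $W/\zeta^m$ on the disc $|\zeta|^2\le m/(2\sigma)$ gives
$$|W(1)|\le C(2e\sigma/m)^{m/2}.$$
Since $W(1)=D_0(1)(\hat H(1)-\bar g)$, the lemma follows. ■

*Proof of Theorem 3.3:* For the upper bound, the nodes learn their degrees in the first round. They then apply Lemma 3.2, with $m=T-1$, to $g=\lambda f/d$ and to $g=\lambda/d$. The two limits are $(\lambda/\bar d)\int f$ and $\lambda/\bar d\ge\lambda$. The ratio of the two estimates is therefore within $(C/T)^{T/2}$ of $\int f$ for large $T$.

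For the lower bound, we use Spencer's theorem [17]: for every $N\times N$ matrix $M$ with entries in $[-1,1]$, some $s\in\{-1,1\}^N$ satisfies $\|Ms\|_\infty\le6\sqrt N$.

Let $N$ be the least power of two with $N\ge T+2$, so that $N\le4T$. Index $N$ equal intervals by the group $\mathbb Z_2^{\log_2N}$, and choose distinct nontrivial characters $\chi_1,\dots,\chi_{T+1}$. Put
$$\beta=\frac{1-\lambda}{1+\lambda},\qquad h=\frac{\beta}{6(T+1)\sqrt N}.$$
Apply Spencer's theorem to the columns $j\chi_j/(T+1)$, padded with zero columns. It gives numbers $\theta_j=\pm jh$ with $\|\sum_j\theta_j\chi_j\|_\infty\le\beta$. The graphon
$$A(p,q)=\frac{1+\lambda}2\Big(1+\sum_j\theta_j\chi_j(p)\chi_j(q)\Big)$$
has values in $[\lambda,1]$ and constant degree, and $P\chi_j=\theta_j\chi_j$.

Let $Q_1,\dots,Q_{T+1}$ be the Lagrange basis polynomials for the points $\theta_j$. We have $|\theta_i-\theta_j|\ge h|i-j|$, $|1-\theta_j|\le2$ and $(T+1)^T\le e^T\,T!$. Hence
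$$\sum_j|Q_j(1)|\le\sum_j\frac{(2/h)^T}{(j-1)!\,(T+1-j)!}=\frac{(4/h)^T}{T!}\le\Big(\frac{48e\sqrt T}\beta\Big)^T=:\Gamma.$$

Define $f=\big(1-\sum_jQ_j(1)\chi_j\big)/(1+\Gamma)$. Then $|f|\le1$ and $\int f=1/(1+\Gamma)$. On the interval indexed by the identity of the group, Lagrange interpolation gives
$$P^tf=\frac{1-\sum_jQ_j(1)\theta_j^t}{1+\Gamma}=0,\qquad0\le t\le T.$$

Since the degree is constant, every number received under linear messages is a fixed linear combination of $1,f,Pf,\dots,P^Tf$. The nodes of this interval therefore cannot distinguish $f$ from $-f$. Their error is at least $1/(1+\Gamma)\ge(c/T)^{T/2}$ for one of the two. ■

*Proof of Corollary 3.1:* We may assume $\rho\ge1$. Each node keeps a point $x_p$ in the unit ball, initially $0$. Let $\eta$ be an upper bound on $\sup_p\|x_p-x^*\|$.

In one stage, the nodes average the entries of a matrix $H_p$ and of the vector $b_p=H_px_p-\nabla_xV(p,x_p)$ to accuracy $\delta$, using Lemma 2.2 and Theorem 3.3. This is the update of Newton–Raphson consensus [18] with a faster averaging step. Each node solves its estimate of the system $(\int H_p\,dp)\,x=\int b_p\,dp$ and projects the solution onto the unit ball. By Lemma 2.2, the new points are deterministic. The sequence started from $\lambda/d$ serves all entries, so $n^2+n+1$ numbers per round suffice.

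Since $\nabla V(x^*)=0$,
$$\int(b_p-H_px^*)\,dp=\int\big[H_p(x_p-x^*)-\nabla_xV(p,x_p)+\nabla_xV(p,x^*)\big]dp.$$

For $H_p=\kappa I$, the integrand has norm at most $(\kappa-1)\eta$, so the new error is at most $(1-1/\kappa)\eta+C\delta$. A bounded number of these stages, with a small constant $\delta$, brings the error below $1/(2\rho)$.

For $H_p=\nabla_x^2V(p,x_p)\succeq I$, the new error is at most $\rho\eta^2/2+C\delta$ for small $\delta$. Put $\eta_j=\rho^{-1}2^{-2^j}$. Choosing $\delta$ to be a small constant multiple of $\eta_{j+1}$ reduces the error from $\eta_j$ to $\eta_{j+1}$. By Theorem 3.3, this takes $O(2^j/(j+1))$ rounds. Summing over $j\le\log_2\log_2(1/\varepsilon)+1$ gives the stated numbers of rounds and samples. ■
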